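# Agent Dropout Breaks the Curse of Dimensionality in Fully Connected Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how much pre-dropout data a central planner needs to control a multi-agent Markov decision process (MDP) after a random set of agents has permanently left. Each agent's transition may depend on the entire system. No sparsity, symmetry, or parametric form is assumed. The stationary distribution is required to be spectrally independent, and policies are required to have bounded importance ratios. Without dropout, this class needs exponentially many samples in the number of agents $N$.

We first show that the optimal value functions of all dropout realizations are approximated, in mean square, by one sum of low-order factors from which the factors containing dropped agents are deleted. We then give a model-free routine that learns these factors before dropout occurs. At any constant dropout rate, it finds near-optimal post-dropout policies with time and samples polynomial in $N$. Finally, we prove a matching lower bound. For fixed accuracy, horizon, importance ratio, and local alphabet, if $m\le N/2$ agents leave and the spectral independence constant is an integer $\eta$, the minimax sample complexity is

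$$\exp\Big(\Theta\big(K\log(eN/K)\big)\Big),\qquad K=\min\{N,(N/m)^{\eta}\}.$$

## 1. Introduction

The state space of a multi-agent system grows exponentially with the number of agents, so learning guarantees usually begin by restricting the interactions. Common choices are sparse factored transitions [3]–[5], approximate factorization [6], and locality on a network [7]. Offline reinforcement learning instead assumes a small function class that is nearly closed under the Bellman operator [8], [9]. Coverage by the data is not enough, even when a small class contains the true value function [10].

### 1.1 Agent Dropout

Fiscko, Kar, and Sinopoli [1], [2] consider a central planner (CP) that must prepare for the loss of agents using only data from the intact system. Dropped agents are marginalized out of the transitions and earn no reward. Their model allows a fully connected interaction graph. They seek one object that represents all $2^N$ realizations and can be estimated before dropout. Their importance sampling estimator uses a dataset for every joint state, and policy search is left open.

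Since the intact system cannot be learned efficiently, one might expect the same of its $2^N$ realizations. We show that the realizations are in fact much easier to learn.

For one time step and independent agents, the reason is familiar. An interaction among $k$ agents survives only if all $k$ remain, so dropout suppresses high-order interactions [12], and low-degree regression [11] can recover the rest. Random masking has also been used as a training device in multi-agent learning [13].

This argument does not iterate. The same agents are missing at every step, and the CP optimizes against that set. The continuation value therefore depends on the surviving set, and could concentrate on high-order interactions among exactly those agents. The main task is to rule this out.

### 1.2 Main Contributions

1. **Sensitivity.** For every surviving set, the total squared effect on the optimal value of restoring one dropped agent at a time is bounded independently of $N$ (Theorem 1).
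2. **Representation.** One factored value function, of the kind postulated in coordination-graph methods [19], approximates the optimal values across realizations (Theorem 2).
3. **Learning.** Slightly perturbing the surviving set in the regression target makes approximate Bellman completeness automatic. This gives a polynomial-time model-free method (Theorem 3 and Corollary 1).
4. **Optimality.** The logarithm of its sample size has the optimal order in $N$ and $m$ (Theorems 4 and 5).

Spectral independence was introduced in [14]. Higher-degree Poincaré inequalities for dependent distributions are developed in [16] for supervised learning. Lemma 3 is an inequality of this type, and its proof follows the induction of Alev and Lau [15]. The proof of Theorem 1 is modeled on the hybrid argument of [17]. Error propagation by concentrability is standard [8]. To our knowledge, the four results above are new, including for product stationary distributions.

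Section 2 defines the model and Section 3 states the problem. Section 4 proves the value theorems, Section 5 gives the method, and Section 6 proves the lower bound.

## 2. Preliminaries

### 2.1 Multi-Agent MDPs

There are agents $0,1,\dots,N$. Agent $0$ never drops out. It can carry a shared state and a broadcast signal, or it can be trivial. Agent $i$ has substate $x_i$ and receives signal $\alpha_i$. The pair $z_i=(x_i,\alpha_i)$ takes at most $q$ values. The transition kernel $P(x'|z)$ is unknown and need not factor.

Before dropout, the CP uses a known behavioral policy $b(\alpha|x)=\prod_i b_i(\alpha_i|x_i)$. A centralized nominal controller can be included in $P$, with the signals acting as perturbations of it. Let $\mu$ be a stationary distribution of $z$ under $b$. The CP does not know $\mu$.

Unless stated otherwise, expectations refer to a stationary transition $(z,x')$, and $\|\cdot\|$ is the corresponding $L^2$ norm. For $S\subseteq[N]=\{1,\dots,N\}$, the vector $z_S$ consists of coordinate $0$ and the coordinates in $S$. Write $S+i=S\cup\{i\}$ and $\Pi_S=\mathbb E[\,\cdot\,|z_S]$.

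**Assumption 1.** The distribution $\mu$ is $\eta$-spectrally independent for some $\eta\ge1$. That is, for all $S$ and all functions $\varphi_i$, almost surely,

$$\operatorname{Var}\Big(\sum_{i\notin S}\varphi_i(z_i)\,\Big|\,z_S\Big)\le\eta\sum_{i\notin S}\operatorname{Var}\big(\varphi_i(z_i)\,|\,z_S\big).$$

Product distributions have $\eta=1$. This covers every doubly stochastic state chain, including an arbitrary permutation of the joint state space. Many Gibbs distributions also have $\eta=O(1)$ [14], [20].

**Lemma 1.** For every $S$ and every square-integrable $G$,

$$\sum_{i\notin S}\|(\Pi_{S+i}-\Pi_S)G\|^2\le\eta\|G\|^2 .$$

*Proof.* Given $z_S$, the variable $\varphi_i=(\Pi_{S+i}-\Pi_S)G$ is a centered function of $z_i$. Hence

$$\sum_i\|\varphi_i\|^2=\Big\langle G,\sum_i\varphi_i\Big\rangle\le\|G\|\Big(\eta\sum_i\|\varphi_i\|^2\Big)^{1/2}.\qquad\blacksquare$$

**Assumption 2.** Rewards are known and separable, with $r_W=r_0(z_0)+\sum_{i\in W}r_i(z_i)$ for an active set $W\subseteq[N]$. There are known numbers $0<\sigma\le R$ such that

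$$\sum_{i=0}^N\max|r_i|\le R,\qquad \sum_{i=1}^N\|r_i\|^2\le\sigma^2,\qquad \max_W\|r_W\|\le\sigma .$$

Errors will be measured in units of $\sigma$. The choice $\sigma=R$ is always valid. If agent $0$ is trivial and rewards are centered, the last two conditions hold with $\sigma^2=\eta\sum_i\operatorname{Var}r_i$. The results then resolve a sum of $N$ bounded rewards on the scale $\sqrt N$.

## 3. Problem Statement

### 3.1 Probabilistic Agent Dropout

The realization $(\mathcal M|W)$ has state $x_W$, action $\alpha_W$, reward $r_W$, and transitions

$$P_W(x'_W|z_W)=\mathbb E\big[P(x'_W|z)\,\big|\,z_W\big].\tag{1}$$

Thus the dropped agents are averaged out at every step, according to their pre-dropout behavior. For product $\mu$, this is the joint marginalization in [1], taken under the behavioral policy. For dependent $\mu$, we average conditionally on the survivors. Remark 3 explains this choice.

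We first take $W$ uniform among sets of size $N-m$. Independent dropout with unequal probabilities is treated in Corollary 1.

**Assumption 3.** The CP has $n$ independent stationary transitions $(z,x')$ of the intact system and no post-dropout samples. It observes $W$ when dropout occurs.

For an ergodic chain, one trajectory thinned at intervals of $O(t_{mix}\log(n/p))$ supplies such data up to total variation $p$.

### 3.2 Covered Policies

Fix an integer $L\ge1$, and let $b_W$ be the product of the $b_i$ over agent $0$ and $W$. A policy is *covered* if its action distribution is always at most $L\,b_W(\cdot|x_W)$. This is the bounded-ratio condition of importance sampling. Covered policies may be centralized. If the CP chooses among $L$ broadcast signals and $b$ is uniform, every policy is covered.

For a function $f$ of $z_W$, define

$$(M_Wf)(x_W)=\max_{\pi\le Lb_W(\cdot|x_W)}\ \mathbb E_{\alpha\sim\pi}f(x_W,\alpha).$$

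Two properties will be used:

$$|M_Wf-M_Wg|\le M_W|f-g|,\qquad M_{W+i}f=M_Wf\ \text{ if $f$ depends only on }z_W.\tag{2}$$

The second holds because a covered distribution remains covered when $\alpha_i$ is marginalized out, or is added as an independent draw from $b_i$.

Fix a horizon $H$ and $\gamma\in(0,1]$. The optimal values over covered policies, with $h$ steps remaining, satisfy

$$Q_{0,W}=0,\qquad V_{h,W}=M_WQ_{h,W},\qquad Q_{h+1,W}=r_W+\gamma\,\Pi_WV_{h,W}.\tag{3}$$

Here and below, $V$ and functions of the form $Mf$ are evaluated at the next state $x'$ when they appear under $\Pi$.

Dropout occurs at a stationary state. Let $J_W(\pi)$ be the expected $H$-step discounted return from that state, and let $J_W^*=\mathbb EV_{H,W}$.

**Definition 1.** Given sets $W_0,W_1,\dots$, start from a stationary $x_{W_0}$. At time $t$, use a covered Markov decision rule and draw the next state from $\Pr(x'_{W_{t+1}}|z_{W_t})$. Let $c_t$ be the supremum, over all these choices, of the density of the time-$t$ state-action pair relative to its $\mu$-marginal. Let $\Lambda$ be a known number with

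$$\Lambda\ge\sum_{t<H}\gamma^t\sqrt{c_t}.$$

Each action multiplies the density by at most $L$, and by stationarity a transition does not increase its maximum. Hence $1\le c_t\le L^{t+1}$, and **$\Lambda$ can always be chosen independently of $N$**. If $P(x'|z)\le C_0\,\mu(x')$, one can take $\Lambda=H\sqrt{LC_0}$.

**Problem 1:** Represent the optimal values of all realizations by one small object.

**Problem 2:** From pre-dropout data, find covered policies $\hat\pi_W$ with small *loss* $\mathbb E[J_W^*-J_W(\hat\pi_W)]$, where the expectation is over the training and $W$.

**Remark 1.** Theorem 1 of [1] identifies a post-dropout value with a marginal of a pre-dropout value. That identity does not hold in general, and we do not use it. Let two agents with states $\pm1$ copy each other, each with error probability $1/4$, and let the reward be $x_1$. Then $\mu$ is uniform. After agent 2 drops out, the three-step value is $x_1$. The marginalized pre-dropout value is $(1+\gamma^2/4)x_1$, because information can return through agent 2.

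## 4. A Single Value Function for All Realizations

### 4.1 Value Theorems

A *family* $g=(g_W)$ assigns a function of $(z,x')$ to each $W$. It is *adapted* if each $g_W$ depends only on $z_W$. For a given distribution of $W$, put $\|g\|^2=\mathbb E_W\|g_W\|^2$. The operators $\Pi$ and $M$ act on each member separately. A Markov kernel $\Gamma$ on sets acts by $(\Gamma g)_W=\sum_{W'}\Gamma(W,W')g_{W'}$.

**Lemma 2.** Suppose $\Gamma$ preserves the distribution of $W$. Let $u_h,\rho_h$ be adapted families with $u_0=0$ and

$$|u_{h+1}|\le|\rho_{h+1}|+\gamma\,\Pi\Gamma M|u_h|.$$

Then $\|u_h\|$ and $\|M|u_h|\|$ are both at most $\sum_{t<h}\gamma^t\sqrt{c_t}\,\|\rho_{h-t}\|$.

*Proof.* Run the process of Definition 1 along a stationary $\Gamma$-chain $(W_t)$. At time $t$, use a rule attaining $M|u_{h-t}|$. Unrolling the hypothesis gives

$$|u_h|(W_0,z^0)\le\sum_{t<h}\gamma^t\,\mathbb E\big[\,|\rho_{h-t}|(W_t,z^t)\,\big|\,W_0,z^0\big].$$

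Averaging over the first action gives the same bound for $M|u_h|$, with conditioning on $(W_0,x^0)$. For the bound on $\|u_h\|$, draw the first action from $b$ instead.

In both cases, conditioning on the sequence $(W_t)$ shows that $\mathbb E\,\rho_{h-t}(W_t,z^t)^2\le c_t\|\rho_{h-t}\|^2$. The inequalities of Jensen and Minkowski finish the proof. $\blacksquare$

Taking $W$ deterministic and $\Gamma=I$ gives the statement for one realization.

**Theorem 1. (Sensitivity to Dropped Agents)** Let $A=2\sqrt\eta\,\Lambda^2\sigma$. For every $W$ and $h\le H$, we have $\|V_{h,W}\|\le\Lambda\sigma$ and

$$\sum_{i\notin W}\|Q_{h,W+i}-Q_{h,W}\|^2\le A^2,\qquad\sum_{i\notin W}\|V_{h,W+i}-V_{h,W}\|^2\le A^2.$$

*Proof.* Lemma 2 with $u_h=Q_{h,W}$ and $\rho_h=r_W$ gives the first claim.

For $i\notin W$, define

$$u^i_h=Q_{h,W+i}-Q_{h,W},\qquad\rho^i_{h+1}=r_i+\gamma(\Pi_{W+i}-\Pi_W)V_{h,W}.$$

By (3),

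$$u^i_{h+1}=\rho^i_{h+1}+\gamma\,\Pi_{W+i}(V_{h,W+i}-V_{h,W}).$$

By (2), $|V_{h,W+i}-V_{h,W}|\le M_{W+i}|u^i_h|$. Lemma 2 in the realization $W+i$ therefore bounds the norms of both differences by $\sum_{t<h}\gamma^t\sqrt{c_t}\|\rho^i_{h-t}\|$.

The function $V_{h,W}$ in $\rho^i_{h+1}$ is the same for every $i$. Lemma 1 thus gives

$$\Big(\sum_{i\notin W}\|\rho^i_{h+1}\|^2\Big)^{1/2}\le\sigma+\sqrt\eta\,\Lambda\sigma\le2\sqrt\eta\,\Lambda\sigma .$$

Apply the triangle inequality in $\ell^2$ over $i$. $\blacksquare$

We next convert low sensitivity to $W$ into low interaction order. A family of *level* $j$ is indexed by a uniform set of size $j$. Define the family $Ug$ of level $j+1$ by

$$(Ug)_B=\frac1{j+1}\sum_{i\in B}g_{B\setminus\{i\}}.$$

For uniform $W$ and uniform $i\notin W$, this is the mean of $g_W$ given $W+i=B$. Consequently,

$$\mathcal E(g):=\|g\|^2-\|Ug\|^2=\min_v\ \mathbb E_{W,i}\|v_{W+i}-g_W\|^2,\tag{4}$$

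where $v$ ranges over families of level $j+1$. At level $N-m$, define the seminorm $|g|_\nabla=\sqrt{m\,\mathcal E(g)}$. Assumption 2, Theorem 1, and (4) give

$$|r|_\nabla\le\sigma,\qquad|Q_h|_\nabla\le A,\qquad|V_h|_\nabla\le A.\tag{5}$$

**Definition 2.** At any level, $\mathcal F_k$ is the linear space of families

$$f_W=\sum_{T\subseteq W,\ |T|\le k}\varphi_T(z_T),$$

where the factors $\varphi_T$ do not depend on $W$. For $1\le k\le N$, its dimension is at most $d_k=q(eNq/k)^k$.

**Lemma 3.** Let $m\ge2\eta$ and $\theta^2=(2N/m)^\eta/(k+1)$. Every adapted family $f$ of level $N-m$ satisfies $\operatorname{dist}(f,\mathcal F_k)\le\theta\,|f|_\nabla$.

*Proof.* At levels at most $k$, every adapted family is in $\mathcal F_k$. So assume $k<N-m$. We show by induction on $j=k,\dots,N-m$ that adapted families of level $j$ satisfy

$$\mathcal E(f)\ge\kappa_j\operatorname{dist}(f,\mathcal F_k)^2,\qquad\kappa_j=\frac{k+1}{j+1}\prod_{l=k+1}^{j}\Big(1-\frac{\eta-1}{N-l}\Big).\tag{6}$$

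The case $j=k$ is trivial. For $f$ of level $j>k$, define $g_S=\Pi_S\,\mathbb E_{i\notin S}f_{S+i}$ at level $j-1$. Then $\langle f,Ug\rangle=\|g\|^2$, so

$$\|f\|^2-\|g\|^2=\|f-Ug\|^2+\mathcal E(g).\tag{7}$$

Write $g=g_0+g_1$ with $g_0\in\mathcal F_k$ and $g_1\perp\mathcal F_k$, and put $\kappa=\kappa_{j-1}$. The induction hypothesis, applied to $g$ and to $g_1$, gives

$$\mathcal E(g)\ge\kappa\|g_1\|^2,\qquad\|Ug_1\|^2\le(1-\kappa)\|g_1\|^2.$$

The operator $U$ only rescales each factor, so $Ug_0\in\mathcal F_k$. By Cauchy–Schwarz and (7),

$$\begin{aligned}\operatorname{dist}(f,\mathcal F_k)^2&\le\big(\|f-Ug\|+\sqrt{1-\kappa}\,\|g_1\|\big)^2\\&\le\frac{\|f-Ug\|^2+\kappa\|g_1\|^2}{\kappa}\le\frac{\|f\|^2-\|g\|^2}{\kappa}.\end{aligned}\tag{8}$$

Now take $S$ uniform of size $j-1$, and distinct uniform $i,i'\notin S$. Put $\psi_i=f_{S+i}-g_S$, so that $\mathbb E\psi_i^2=\|f\|^2-\|g\|^2$. Given $(S,z_S)$, each $\psi_i$ is a function of $z_i$, and the sum of these $N-j+1$ functions has mean zero. Assumption 1 therefore implies

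$$\mathbb E\,\psi_i\psi_{i'}\le\frac{\eta-1}{N-j}\,\mathbb E\psi_i^2 .$$

Expanding the square in the definition of $Uf$ gives

$$\|Uf\|^2=\frac{\|f\|^2}{j+1}+\frac j{j+1}\big(\|g\|^2+\mathbb E\,\psi_i\psi_{i'}\big).$$

It follows that

$$\mathcal E(f)\ge\frac j{j+1}\Big(1-\frac{\eta-1}{N-j}\Big)\big(\|f\|^2-\|g\|^2\big).$$

Together with (8), this proves (6).

Finally, using $-\log(1-a/p)\le a/(p-a)$ and $m\ge2\eta$,

$$-\sum_{p=m}^{N-1}\log\Big(1-\frac{\eta-1}p\Big)\le(\eta-1)\log\frac{N-\eta}{m-\eta}\le(\eta-1)\log\frac{2N}m.$$

Thus $\kappa_{N-m}\ge\frac{k+1}N\big(\frac m{2N}\big)^{\eta-1}\ge\frac1{m\theta^2}$. $\blacksquare$

**Theorem 2. (Factored Value of All Realizations)** Let $1\le m\le N$, $\epsilon\in(0,1]$, and $k\ge4\eta\Lambda^4\epsilon^{-2}(2N/m)^\eta$. For each $h\le H$ there are factors $\varphi_{h,T}$ such that

$$\mathbb E_W\Big\|Q_{h,W}-\sum_{T\subseteq W,\ |T|\le k}\varphi_{h,T}(z_T)\Big\|^2\le\epsilon^2\sigma^2 .$$

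*Proof.* If $m<2\eta$, then $k\ge N$ and the representation is exact. Otherwise, combine (5) with Lemma 3. $\blacksquare$

Theorem 2 addresses Problem 1. When $m/N$ is constant, the order $k$ does not grow with $N$. A realization is evaluated by deleting the factors that contain a dropped agent.

### 4.2 Bellman Completeness

Theorem 2 concerns the optimal values, but fitted value iteration must also represent the backups of its own imperfect iterates. We obtain this by perturbing the active set.

A *swap* adds a uniform dropped agent to $W$ and then removes a uniform member of the enlarged set. Its kernel is $U^*U$. Let $\Gamma$ perform a Poisson number of swaps with mean $\tau m$, so that

$$\Gamma=\exp\big(-\tau m(I-U^*U)\big).$$

This kernel is symmetric and preserves the uniform distribution. For $m=0$, set $\Gamma=I$.

**Lemma 4. (Completeness of the Perturbed Backup)** For $h\le H$, we have $\|(\Gamma-I)V_h\|\le\sqrt\tau A$. If $m\ge2\eta$, then every adapted family $f$ satisfies

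$$\operatorname{dist}\big(r+\gamma\,\Pi\Gamma Mf,\ \mathcal F_k\big)\le\theta\Big(\sigma+(\tau^{-1/2}+\sqrt\eta)\,\|Mf\|\Big).$$

*Proof.* The quadratic form of $m(I-U^*U)$ is $|\cdot|_\nabla^2$. For $\lambda\ge0$, we have $(1-e^{-\tau\lambda})^2\le\tau\lambda$ and $\lambda e^{-2\tau\lambda}\le1/\tau$. Hence every family $g$ satisfies

$$\|(\Gamma-I)g\|\le\sqrt\tau\,|g|_\nabla,\qquad|\Gamma g|_\nabla\le\tau^{-1/2}\|g\|.$$

The first claim now follows from (5).

Next, with $v=Ug$,

$$\Pi_{W+i}v_{W+i}-\Pi_Wg_W=\Pi_{W+i}(v_{W+i}-g_W)+(\Pi_{W+i}-\Pi_W)g_W .$$

By (4) and Lemma 1, $|\Pi g|_\nabla\le|g|_\nabla+\sqrt\eta\,\|g\|$. Apply this to $g=\Gamma Mf$, and use $\|\Gamma Mf\|\le\|Mf\|$, (5), and Lemma 3. $\blacksquare$

The perturbation thus changes the optimal values only slightly, while it makes the backup of every function of bounded norm nearly low-order.

## 5. Model-Free Policy Design

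### 5.1 Method

The joint action space may be exponentially large, so maximization is done by sampling. The *sampled greedy rule* for $f$ draws $L\ell$ independent actions from $b_W(\cdot|x_W)$ and chooses uniformly among the $\ell$ with the largest values of $f$.

**Lemma 5.** This rule is covered. If $|f|\le HR$, its expected value of $f$ is within $\xi=HR\sqrt{L/\ell}$ of $M_Wf$.

*Proof.* The probability of choosing an action is at most its expected multiplicity in the sample divided by $\ell$. This proves coverage.

With $p_s=b_W(f>s\,|\,x_W)$,

$$M_Wf=-HR+\int_{-HR}^{HR}\min\{1,Lp_s\}\,ds.$$

The mean of the $\ell$ largest sampled values is given by the same formula with the empirical frequency $\hat p_s$. Now use $\mathbb E|\hat p_s-p_s|\le1/(2\sqrt{L\ell})$. $\blacksquare$

**Algorithm.** Split the data into $H$ batches of size $n_0$ and set $f_0=0$. For $h=0,\dots,H-1$:

1. For each $(z,x')$ in a fresh batch, independently draw a uniform $W$ of size $N-m$ and $W'\sim\Gamma(W,\cdot)$.
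2. Draw $\alpha'$ by the sampled greedy rule for $f_{h,W'}$ at $x'_{W'}$. Form the label
$$Y=r_W(z)+\gamma f_{h,W'}(x'_{W'},\alpha').$$
3. Regress $Y$ on $(W,z_W)$ by least squares over $\mathcal F_k$. Clip the fit to $[-(h+1)R,(h+1)R]$ to obtain $f_{h+1}$.

After dropout, the policy $\hat\pi_W$ uses the sampled greedy rule for $f_{h,W}$ when $h$ steps remain. Step 2 is possible because pre-dropout data contain the agents in $W'\setminus W$.

### 5.2 Performance

We use the following consequence of [18, Theorem 11.3]. Suppose $|Y|\le B$, the regression function is $g$, and $\mathcal F$ is a linear space of dimension at most $d$. Then least squares on $n_0$ independent samples, clipped to $[-B,B]$, satisfies

$$\mathbb E\|\hat f-g\|^2\le c\,B^2\,\frac{d(1+\log n_0)}{n_0}+8\operatorname{dist}(g,\mathcal F)^2\tag{9}$$

for an absolute constant $c$ and any input distribution.

**Theorem 3. (Performance of the Learned Policies)** There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1]$ and

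$$k=\min\Big\{N,\ \big\lceil C\eta\Lambda^{14}\epsilon^{-4}(2N/m)^\eta\big\rceil\Big\},$$

with $k=N$ if $m=0$. With suitable $\tau$ and $\ell$, and

$$n=\tilde O\Big(\frac{H^3\Lambda^4R^2}{\epsilon^2\sigma^2}\,d_k\Big)$$

transitions, the algorithm achieves

$$\mathbb E\|Mf_H-V_H\|^2\le\epsilon^2\sigma^2,\qquad\mathbb E\big[J^*_W-J_W(\hat\pi_W)\big]\le\epsilon\sigma .$$

Here $\tilde O$ hides a logarithm of its argument. The expected number of arithmetic operations is polynomial in $n$, $N$, and $L$.

*Proof.* Put $\zeta=\epsilon/(16\Lambda^2)$. Choose

$$\sqrt\tau=\frac{\epsilon}{32\sqrt\eta\,\Lambda^4},\qquad\ell=\Big\lceil16L\Big(\frac{HR}{\zeta\sigma}\Big)^2\Big\rceil .$$

Then $\sqrt\tau A=\zeta\sigma$ and $\xi\le\zeta\sigma/4$. Choose $n_0$ so that the first term of (9), with $B=HR$ and $d=d_k$, is at most $\zeta^2\sigma^2$. This gives the stated $n$.

*Propagation.* Write $\|g\|_*=(\mathbb E\|g\|^2)^{1/2}$, where the expectation is over the training. Define

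$$g_{h+1}=r+\gamma\,\Pi\Gamma Mf_h,\qquad u_h=f_h-Q_h,$$

$$\rho_{h+1}=f_{h+1}-g_{h+1}+\gamma\,\Pi(\Gamma-I)V_h .$$

Let $\bar\rho=\max_h\|\rho_h\|_*$, which is finite because of clipping. By (3),

$$u_{h+1}=\rho_{h+1}+\gamma\,\Pi\Gamma(Mf_h-MQ_h).$$

Property (2), Lemma 2, and Theorem 1 yield

$$\|u_h\|_*\le\Lambda\bar\rho,\qquad\|Mf_h-V_h\|_*\le\Lambda\bar\rho,\qquad\|Mf_h\|_*\le\Lambda(\sigma+\bar\rho).\tag{10}$$

*Regression.* If $k=N$, then $g_{h+1}\in\mathcal F_k$. Otherwise $m\ge2\eta$, and Lemma 4 with (10) gives

$$\big(\mathbb E\operatorname{dist}(g_{h+1},\mathcal F_k)^2\big)^{1/2}\le34\,\theta\sqrt\eta\,\Lambda^5\epsilon^{-1}(\sigma+\bar\rho)\le\frac{\zeta(\sigma+\bar\rho)}{\sqrt8}.$$

The last step holds for $C\ge8\cdot544^2$.

Given earlier batches, the labeled samples are independent and $|Y|\le(h+1)R$. By Lemma 5, their regression function is uniformly within $\xi$ of $g_{h+1}$. Applying (9) conditionally,

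$$\|f_{h+1}-g_{h+1}\|_*\le\zeta\sigma+(1+\sqrt8)\xi+\zeta(\sigma+\bar\rho)\le3\zeta\sigma+\zeta\bar\rho .$$

The remaining term of $\rho_{h+1}$ has norm at most $\zeta\sigma$ by Lemma 4. Therefore $\bar\rho\le4\zeta\sigma+\zeta\bar\rho$, and so $\bar\rho\le5\zeta\sigma$. The value guarantee follows from (10).

*Policy loss.* With $h$ steps remaining, (2) and Lemma 5 give

$$V_{h,W}-\mathbb E_{\alpha\sim\hat\pi_W}Q_{h,W}\le2M_W|u_{h,W}|+\xi .$$

Telescoping (3) along the trajectory of $\hat\pi_W$,

$$\begin{aligned}J_W^*-J_W(\hat\pi_W)&\le\sum_{t<H}\gamma^t\Big(2\,\mathbb E_{\hat\pi_W}\big[M_W|u_{H-t,W}|(x^t)\big]+\xi\Big)\\&\le\sum_{t<H}\gamma^t\big(2\sqrt{c_t}\,\|u_{H-t,W}\|+\xi\big).\end{aligned}$$

The second inequality uses Definition 1 for the policy that follows $\hat\pi_W$ before time $t$ and then uses the maximizing rule. After averaging over $W$ and the training, the loss is at most $2\Lambda^2\bar\rho+\Lambda\xi\le11\Lambda^2\zeta\sigma\le\epsilon\sigma$. $\blacksquare$

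Theorem 3 addresses Problem 2. The next result transfers it to the dropout distribution of [1].

**Corollary 1. (Independent Dropout)** Let agents survive independently with known probabilities $\beta_i\le1-\delta$, where $0<\delta<1$. Put

$$k=\big\lceil C\eta\Lambda^{14}\epsilon^{-4}(4/\delta)^\eta\big\rceil.$$

Policies with loss at most $2\epsilon\sigma$ can be computed before dropout, with time and samples $(2Nq)^{O(k)}\operatorname{poly}(H,L,R/\sigma)$.

*Proof.* Write $W=F\cap G$ for independent random sets, where $F$ contains each $i$ independently with probability $\beta_i/(1-\delta)$ and $G$ does so with probability $1-\delta$.

Form an auxiliary system in which agents outside $F$ stay in a null state, with one action and zero reward, while the others follow $P_F$. Its stationary transitions can be simulated from the data by drawing $F$. Its realization with active set $G$ is $(\mathcal M|F\cap G)$.

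The auxiliary system has local alphabet size $q+1$ and the same bounds $R,\sigma,\eta,\Lambda$:

- Assumption 2 follows by conditioning on $F$.
- For Assumption 1, split the variance by conditioning on the unpinned membership indicators of $F$. The conditional variance obeys the bound with $\eta$. The conditional mean is a sum of independent terms.
- In Definition 1, the membership indicators of the active agents keep their stationary distribution and evolve independently of states and actions. Conditioning on their history gives a process of the original type.

Train the algorithm on the auxiliary system for each $m\ge\delta N/2$. When $W$ is observed, draw $(F,G)$ from its conditional distribution and use the policy for $m=N-|G|$. Given $m$, the set $G$ is uniform and independent of $F$, so Theorem 3 applies.

If $m<\delta N/2$, use $b_W$, whose loss is at most $2\Lambda\sigma$. When $N>k$, this event has probability at most $e^{-\delta N/8}\le8/(\delta k)\le\epsilon/(2\Lambda)$. When $N\le k$, train for every $m$ instead. $\blacksquare$

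## 6. Optimality of the Sample Complexity

**Theorem 4. (Lower Bound)** Let $\eta\ge1$ be an integer, $p=\lfloor N/\eta\rfloor\ge2$, $0\le m\le N/2$, and $H,L\ge2$. With $N/0=\infty$, put

$$k=\Big\lfloor\tfrac12\min\{p,(N/m)^\eta\}\Big\rfloor .$$

Consider transition-independent systems satisfying Assumption 1 with $q=4$ and $R=1$. Any method with loss at most $\gamma/10$ on all of them needs $n\ge\binom pk/200$.

*Proof.* *Construction.* Form $p$ blocks of $\eta$ agents, choose a leader in each, and make leftover agents trivial. An agent in a block has state $(s_i,y_i)\in\{\pm1\}^2$ and only one action. At each step, $y_i'$ is a fresh fair sign, and $s_i'$ is the current $y$-value of the block's leader. Let $s\in\{\pm1\}^p$ list the leaders' $s$-values.

Agent $0$ has $x_0,\alpha_0\in\{\pm1\}$, and $b_0$ is uniform. Its next state has mean $\alpha_0f(s)$, where $|f|\le1$ is unknown. The only reward is $x_0$. Every policy is covered.

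Under $\mu$, the variables $s$, $y$, $x_0$, and $\alpha_0$ are independent and uniform, and $s_i$ is constant on each block. This distribution does not depend on $f$. Blocks remain independent after any coordinates are fixed, so Cauchy–Schwarz within blocks proves Assumption 1.

The signal affects only the next reward. Thus $Q_{H,W}$ equals $\gamma\alpha_0\Pi_Wf$ plus a term that does not depend on $\alpha_0$. The loss is therefore at least

$$\gamma\,\mathbb E\big[\,|\Pi_Wf|-\hat\alpha\,\Pi_Wf\,\big],\tag{11}$$

where $\hat\alpha$ is the first post-dropout signal.

Let $D=\binom pk$ and $\chi_T(s)=\prod_{j\in T}s_j$. Draw independent standard Gaussians $\omega_T$ for $|T|=k$, and set

$$f_\omega(s)=\sin\Big(D^{-1/2}\sum_{|T|=k}\omega_T\chi_T(s)\Big).$$

*The optimal signal.* Let $\tilde s$ agree with $s$ on blocks that have a survivor, and resample it on the other blocks. Put $\varrho=D^{-1}\sum_{|T|=k}\chi_T(s)\chi_T(\tilde s)$. Standard Gaussians with correlation $\varrho$ satisfy $\mathbb E\sin Z\sin Z'=e^{-1}\sinh\varrho$. Hence

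$$\mathbb E|\Pi_Wf_\omega|\ge\mathbb E(\Pi_Wf_\omega)^2=\mathbb E f_\omega(s)f_\omega(\tilde s)=e^{-1}\,\mathbb E\sinh\varrho .$$

Given $W$, the mean of $\chi_S(s)\chi_S(\tilde s)$ is $0$ or $1$ for every $S$. All moments of $\varrho$ are thus nonnegative, and $\mathbb E\sinh\varrho\ge\mathbb E\varrho$.

A block loses all its agents with probability at most $(m/N)^\eta$. So $\mathbb E\varrho\ge1-k(m/N)^\eta\ge1/2$, and

$$\mathbb E|\Pi_Wf_\omega|\ge\frac1{2e}.\tag{12}$$

*The learned signal.* Condition on the method's training randomness and on all data other than the $n$ signs $x_0'$. These variables are independent of $\omega$. At most $2^n$ first-step rules can then be returned.

For each fixed rule, let $a(s)\in[-1,1]$ be its mean signal given $s$. The rule sees only $(W,x_W)$, so its value of $\mathbb E[\hat\alpha\,\Pi_Wf_\omega]$ is $\langle a,f_\omega\rangle$.

The map $\omega\mapsto\langle a,f_\omega\rangle$ is odd. By orthonormality of the $\chi_T$, it is $D^{-1/2}$-Lipschitz. Gaussian concentration therefore gives $\mathbb Ee^{\lambda\langle a,f_\omega\rangle}\le e^{\lambda^2/(2D)}$ for all $\lambda$. The expected maximum over $2^n$ rules is at most $\sqrt{2n\log2/D}$.

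Combining this with (11) and (12), a loss of at most $\gamma/10$ requires

$$\sqrt{\frac{2n\log2}D}\ge\frac1{2e}-\frac1{10}.$$

This implies $n\ge D/200$. $\blacksquare$

**Theorem 5. (Minimax Sample Complexity under Dropout)** Fix integers $\eta\ge1$, $q\ge4$, and $H,L\ge2$, along with $\gamma\in(0,1]$ and $0<\epsilon\le\gamma/10$. Let $n^*(N,m)$ be the least sample size that allows loss at most $\epsilon$ for every system satisfying Assumptions 1–3 with $R=1$. For all sufficiently large $N$, uniformly over $0\le m\le N/2$,

$$\log n^*(N,m)=\Theta\big(K\log(eN/K)\big),\qquad K=\min\{N,(N/m)^\eta\}.$$

*Proof.* For the upper bound, apply Theorem 3 with $\sigma=1$ and $\Lambda=HL^{H/2}$. Its order satisfies $K\le k\le O(K)$, so $\log d_k=O(K\log(eN/K))$.

For the lower bound, the parameters of Theorem 4 satisfy $K/(8\eta)\le k\le K/2$ and $p/k\ge\max\{2,N/(\eta K)\}$. Hence

$$\log\binom pk\ge k\log(p/k)=\Omega\big(K\log(eN/K)\big).$$

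The factor $200$ is negligible because $K\log(eN/K)\ge\log(eN)$. $\blacksquare$

For $\eta=1$ and $m\ge1$, the sample complexity is $\exp(\Theta(N\log(em)/m))$. Any unbounded number of dropouts therefore makes it subexponential. For general $\eta$, it is subexponential exactly when $m/N^{1-1/\eta}\to\infty$, and polynomial exactly when $m=\Omega(N)$.

**Remark 2.** Neither spectral independence nor coverage can simply be removed. With $\eta=\lceil\log_2N\rceil$ and $m=\lfloor N/2\rfloor$, Theorem 4 gives a lower bound of $2^{\Omega(N/\log N)}$.

For coverage, let the signals be uniform bits, and let agent $0$ be rewarded at the next step if they agree with a hidden vector in at least $0.7N$ positions. An unrestricted CP that knows the vector succeeds with high probability after $N/2$ dropouts. A data sample shows a success only with probability $e^{-\Omega(N)}$.

**Remark 3.** For dependent $\mu$, drawing dropped agents independently of the survivors can make the problem unidentifiable. In the construction above with $\eta=2$, it creates blocks whose members disagree. Such states never appear in the data, and $P$ may be arbitrary on them. Definition (1) avoids this.

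## 7. Conclusion

Permanent random dropout gives a fully connected multi-agent MDP a factored value structure that the intact system need not have. One low-order model, fitted to pre-dropout transitions, yields near-optimal covered policies on average over realizations. The logarithm of the required sample size is determined up to constants as a function of the number of agents and the number of dropouts.

The dependence on the other parameters is not settled. The order $k$ is a large polynomial in $\Lambda/\epsilon$, and $\Lambda$ can be exponential in the horizon. Future work could determine the optimal dependence on these quantities and treat a CP that is not told which agents have left.
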